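# A Short Convergence Proof of Gradient Descent and Perturbed Ascent for Nonconvex Functional Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent and perturbed ascent (GDPA) is a single-loop primal-dual method for problems with a nonconvex objective and nonconvex inequality constraints. The main theorem of S. Lu (2022) gives it the rate $\mathcal O(T^{-1/3})$ in stationarity, feasibility and complementary slackness. We derive this rate from two short lemmas, under the same assumptions on the problem. The dual variable tracks the multiplier of a quadratic penalty, so the penalty plus the tracking error is a potential function. One descent inequality for this function gives both bounded multipliers and the rate, for every perturbation parameter $\tau\in(0,1)$. The original statement needs a correction: it evaluates the residuals at a weighted average of the iterates, where we show that all three bounds can fail. We prove them for the same weighted average of the residuals, and hence for the best iterate. The feasibility and slackness bounds hold at every iterate.

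## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad g(x)\le 0,\tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and the smooth maps $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ need not be convex. S. Lu [1] introduced GDPA for (1). Theorem 1 of [1] states that after $T$ iterations the optimality gap, the constraint violation and the slackness error are all $\mathcal O(T^{-1/3})$. Its proof uses seven lemmas, and two more serve to pass to Karush–Kuhn–Tucker (KKT) points. Our proof is contained in Appendices B–D and needs only basic facts about projections and Lipschitz gradients.

The theorem cannot be proved exactly as printed. Its proof ends by applying Jensen's inequality to nonconvex residuals, and the resulting claim about averaged iterates is false (Proposition 1). We keep its weights, residuals and rates, but average the residuals. We also specify the step-size constant that its statement leaves implicit. Our constant has a term absent from the appendix of [1], and such a term is necessary (Proposition 2).

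### 1.1 A Motivating Calculation

Write $g_+=[g]_+$ for the componentwise positive part, and freeze $x$. The perturbed ascent map

$$\lambda\mapsto[(1-\tau)\lambda+\beta g(x)]_+$$

contracts by the factor $1-\tau$. Its fixed point is $\rho g_+(x)$, where $\rho=\beta/\tau$. At this multiplier, the gradient of the Lagrangian equals the gradient of $f+\frac\rho2\|g_+\|^2$. So GDPA is a projected gradient method on a quadratic penalty, with an error that the dual step contracts.

### 1.2 Related Work

**Min-Max Algorithms.** Treating gradient descent ascent as inexact descent on a value function, while tracking the distance to the best response, is the approach of Lin, Jin and Jordan [2]. Li, Nagarajan, Pan and Zhang [3] analyze its dual-perturbed version through the value function plus a dual gap. Our potential is of this type. Both works assume a bounded dual domain, which GDPA lacks.

**Quadratic Penalty Methods.** The closest analyses are those of single-loop stochastic penalty methods. Alacaoglu and Wright [4] add a squared estimation error to the penalty and use regularity to control the cost of raising the penalty parameter. Z. Lu, Mei and Xiao [5] first bound the infeasibility of every iterate, treating the objective gradient as a bounded error, and then prove stationarity. We borrow both ideas. Curtis, Guo and Robinson [6] treat inequality constraints and bound the penalty multipliers in expectation. None of these works covers the dual update of GDPA.

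**Perturbed Augmented Lagrangian Methods.** El Bourkhissi et al. [7] study a related method for equality constraints. Li, Deng, Hu and Cui [8, Lemma 3.1] observe, for Lipschitz composite problems, that dual regularization raises the effective penalty parameter. For GDPA itself we know of no analysis other than [1].

### 1.3 Main Contributions

- **A short proof.** One descent inequality is used twice, first to bound the multipliers and then to obtain the rate.
- **Stronger conclusions.** The lower bound on $\tau$ is removed, the multipliers are uniformly bounded, and feasibility and slackness are controlled at every iterate.
- **A corrected statement.** Two examples, independent of the proof, show that our changes are necessary.

## 2 The GDPA Algorithm

Let $J$ be the Jacobian of $g$, and let $\mathcal L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$. Fix $\tau\in(0,1)$. Starting from $x_1\in\mathcal X$ and $\lambda_1\ge0$, GDPA computes

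$$
\begin{aligned}
\mu_r&=[(1-\tau)\lambda_r+\beta_r g(x_r)]_+,\\
x_{r+1}&=\mathcal P_{\mathcal X}\big(x_r-\alpha_r\nabla_x\mathcal L(x_r,\mu_r)\big),\\
[\lambda_{r+1}]_i&=\begin{cases}\big[(1-\tau)[\lambda_r]_i+\beta_r g_i(x_{r+1})\big]_+&\text{if }[\mu_r]_i>0,\\ 0&\text{if }[\mu_r]_i=0.\end{cases}
\end{aligned}\tag{2}
$$

Here $\mathcal P_{\mathcal X}$ is the Euclidean projection and $\alpha_r,\beta_r>0$ are step-sizes. We put $z_r=(x_r,\lambda_r)$ and $\rho_r=\beta_r/\tau$. The parameter $\gamma_r$ of [1] is $1/\rho_r$.

## 3 Theoretical Guarantees

### 3.1 Assumptions

The assumptions are those of [1]. Each is required on $\mathcal X$.

**Assumption 1.** $\nabla f$ is $L_f$-Lipschitz.

**Assumption 2.** $g$ is $L_g$-Lipschitz and $J$ is $L_J$-Lipschitz.

**Assumption 3.** $f\ge f^\star>-\infty$ and $\|\nabla f\|\le M$.

**Assumption 4.** $\|g_+\|^2\le G$ and $\|J\|\le U_J$.

**Assumption 5** (Regularity; see also [9, 10]). For some $\sigma>0$, with $\mathcal N_{\mathcal X}$ the normal cone,

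$$\sigma\|g_+(x)\|\le\operatorname{dist}\big(J(x)^\top g_+(x),-\mathcal N_{\mathcal X}(x)\big).$$

Smooth data on a compact $\mathcal X$, the alternative hypothesis in [1], are a special case of Assumptions 1–4. We set $L=\max\{L_g,U_J\}$, which we may take to be positive.

### 3.2 Main Result

**Step-Sizes.** We write $a_r\asymp b_r$ when $a_r/b_r$ stays between two positive constants. As in [1], we require

$$\beta_r\ \text{nondecreasing},\qquad \beta_r\asymp1/\alpha_r\asymp r^{1/3},\tag{3}$$

with a sufficiently small constant in $\alpha_r$. Specifically,

$$\frac1{\alpha_r}\ge L_f+\rho_r\Big(\sqrt G\,L_J+\frac{8L^2}{\tau}\Big).\tag{4}$$

For example, take $\beta_r=\beta_0r^{1/3}$ with any $\beta_0>0$, and equality in (4).

**Convergence Rate.** The optimality gap of [1] is

$$\mathcal G(x,\lambda)=\begin{bmatrix}\frac1a\big(x-\mathcal P_{\mathcal X}(x-a\nabla_x\mathcal L(x,\lambda))\big)\\[2pt] \frac1b\big(\lambda-[\lambda+b\,g(x)]_+\big)\end{bmatrix}.$$

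All our bounds are uniform in $a,b>0$, so these parameters may vary with the iteration. Define also

$$R(x,\lambda)=\operatorname{dist}\big(\nabla_x\mathcal L(x,\lambda),-\mathcal N_{\mathcal X}(x)\big),\qquad S(x,\lambda)=\sum_{i=1}^m|\lambda_i g_i(x)|,$$

and the total residual $E=\|\mathcal G\|+\|g_+\|+S+R$. For a horizon $T$, the weights and the stopping time of [1] are

$$p_r=\frac{1/\beta_r}{\sum_{j=1}^T1/\beta_j},\qquad T(\epsilon)=\min\{r>1:\|g_+(x_{r+1})\|^2\le\epsilon\}.$$

**Theorem 1.** *Let Assumptions 1–5 hold, let $\tau\in(0,1)$, and run GDPA with step-sizes satisfying (3) and (4). There is a constant $K$ such that, for all $r\ge1$,*

$$\|\lambda_r\|\le K,\qquad \|g_+(x_r)\|\le Kr^{-1/3},\qquad S(z_r)\le Kr^{-1/3},\tag{5}$$

*and, for all $T\ge1$,*

$$\sum_{r=1}^Tp_rE(z_r)\le KT^{-1/3}.\tag{6}$$

*In particular, a pair $(\hat x_T,\hat\lambda_T)$ minimizing $E$ among $z_1,\dots,z_T$ satisfies*

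$$\|\mathcal G(\hat x_T,\hat\lambda_T)\|^2\le\frac{K^2}{T^{2/3}},\qquad \|g_+(\hat x_T)\|^2\le\frac{K^2}{T^{2/3}},\qquad \sum_{i=1}^m\big|[\hat\lambda_T]_i\,g_i(\hat x_T)\big|\le\frac K{T^{1/3}}.\tag{7}$$

*For every $\epsilon>0$ the time $T(\epsilon)$ is finite, so these bounds apply at $T=T(\epsilon)$.*

**KKT Points.** A pair in $\mathcal X\times\mathbb R^m_+$ is an $\epsilon$-approximate KKT point if $R$, $\|g_+\|$ and $S$ are all at most $\epsilon$. Since $E$ dominates all three, (6) gives the following at once.

**Corollary 1.** *Under the hypotheses of Theorem 1, $(\hat x_T,\hat\lambda_T)$ is an $\epsilon$-approximate KKT point whenever $T\ge(K/\epsilon)^3$.*

### 3.3 Convergence Analysis

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem, $\tau$, $z_1$ and the constants in (3), but not on $r$, $T$ or $\epsilon$.

**Potential Function.** Following Section 1.1, define

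$$B_\rho(x,\lambda)=\tfrac12\|\rho g_+(x)\|^2+\|\lambda-\rho g_+(x)\|^2,\qquad V_\rho=f+B_\rho/\rho.$$

We measure an iteration by its scaled length and its tracking error:

$$d_r=\frac{2\rho_rL}{\tau}\|x_{r+1}-x_r\|,\qquad e_r=\|\lambda_r-\rho_rg_+(x_r)\|,\qquad s_r=\sqrt{d_r^2+e_r^2}.$$

**Lemma 1.** *Under the hypotheses of Theorem 1,*

$$V_{\rho_r}(z_{r+1})\le V_{\rho_r}(z_r)-\frac{\tau}{2\rho_r}s_r^2,\tag{8}$$

$$R(z_{r+1})\le Cs_r,\qquad B_{\rho_r}(z_{r+1})\le C(1+s_r^2).\tag{9}$$

**Bounded Dual Variables.** By (9), $B$ can be large only when $s_r$ is large. The decrease in (8) is quadratic in $s_r$, while the change in $f$ is at most linear. So a large $B$ must shrink.

**Lemma 2.** *Under the hypotheses of Theorem 1, $B_{\rho_r}(z_r)\le C$ for all $r$. Consequently $\|\lambda_r\|\le C$ and $\|g_+(x_r)\|\le C/\rho_r$.*

Lemma 2 makes the total cost of raising $\rho_r$ finite. Summing (8) then gives the rate.

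## 4 Discussion

### 4.1 Averaged Iterates

Theorem 1 of [1] asserts the three bounds (7) at $\bar z_T=(\bar x_T,\bar\lambda_T)=\sum_{r\le T}p_rz_r$, with $T=T(\epsilon)$. (The printed definition of this average omits a summation sign.) No constants independent of $\epsilon$ make this true, even for compact $\mathcal X$.

**Proposition 1.** *Let $\mathcal X=[0,1]^2\times[-1,1]$ and*

$$f(u,v,w)=\frac{u^{12}}{120}+\frac{v^7}{35}-w,\qquad g(u,v,w)=w+[v-u^2]_+^2.$$

*Assumptions 1–5 hold. Run GDPA from $x_1=(1,1,1)$, $\lambda_1=0$, with any $\tau\in[\frac12,1)$ and any step-sizes satisfying (3), $\alpha_r\le\frac56$ and $\alpha_r\beta_r\le\frac1{10}$. Then $T(\epsilon)$ is finite and tends to infinity as $\epsilon\to0$. For all large $T$,*

$$\min\big\{\|\mathcal G(\bar z_T)\|,\ g_+(\bar x_T),\ S(\bar z_T)\big\}\ge cT^{-4/15},\qquad \sum_{r=1}^Tp_r\,g_+(x_r)^2\ge c\,\frac{\log T}{T^{2/3}}.$$

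Here $L_f\ge\frac65$ and $L^2\ge5$, so (4) implies both numerical conditions on the step-sizes. Since $\frac4{15}<\frac13$, all three bounds fail at $\bar z_T$. The last inequality shows that averaging the squared residuals would also miss the stated rate, which explains the form of (6).

### 4.2 The Step-Size Constant

The smoothness estimate in [1, Appendix B] omits a term of order $\beta_r\sqrt G L_J$. Accordingly, for $\beta_r=\beta_0r^{1/3}$ with $\beta_0$ large, the choices in [1, Appendix D] allow $\alpha_r\beta_r$ to stay above a constant independent of $L_J$. GDPA can then cycle.

**Proposition 2.** *For each $\delta\in(0,\frac13]$ there is a problem with $f=0$ and compact $\mathcal X$ that satisfies Assumptions 1–5 with $\sigma=1$, $L_g=U_J=7$, $G=16$ and $L_J=\mathcal O(1/\delta)$, and has the following property. From a suitable starting point, if $\alpha_r\beta_r\ge\delta/2$ for all $r$, then $g(x_r)>1$ for all $r$.*

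### 4.3 Comparison with the Original Proof

The proof in [1] starts from the perturbed augmented Lagrangian, which the dual step can increase. It compensates with five correction terms, a recursion for successive dual differences, and a case analysis over consecutive active sets. The multipliers are then handled by a growing a priori bound and an induction on weighted sums, which requires

$$\tau>1-\sigma\big/\sqrt{66U_J^2+\sigma^2}.$$

Comparing $\lambda_r$ with $\rho_rg_+(x_r)$ removes these steps. The tracking error contracts for every $\tau$, and the active-set rule costs nothing because it resets $[\lambda_{r+1}]_i$ only when $[\mu_r]_i=0$. We also bound $R$ directly, so the KKT conclusion needs no Farkas lemma.

## 5 Concluding Remark

GDPA is an inexact quadratic penalty method with parameter $\beta_r/\tau$. This description gives its $\mathcal O(\epsilon^{-3})$ complexity from a single descent inequality, with the regularity condition used once.

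## References

[1] S. Lu. A single-loop gradient descent and perturbed ascent algorithm for nonconvex functional constrained optimization. *ICML*, PMLR 162:14315–14357, 2022. We follow the version arXiv:2207.05650.

[2] T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

[3] J. Li, M. Nagarajan, S. Pan, N. Zhang. Smoothing meets perturbation: unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185.

[4] A. Alacaoglu, S. J. Wright. Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. arXiv:2311.00678.

[5] Z. Lu, S. Mei, Y. Xiao. Variance-reduced first-order methods for deterministically constrained stochastic nonconvex optimization with strong convergence guarantees. arXiv:2409.09906.

[6] F. E. Curtis, L. Guo, D. P. Robinson. A stochastic quadratic penalty method for constrained optimization. arXiv:2612.33247.

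[7] L. El Bourkhissi, I. Necoara, P. Patrinos, Q. Tran-Dinh. Complexity of linearized perturbed augmented Lagrangian methods for nonsmooth nonconvex optimization with nonlinear equality constraints. arXiv:2503.01056.

[8] L. Li, K. Deng, J. Hu, C. Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934.

[9] M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. *NeurIPS*, 2019.

[10] Q. Lin, R. Ma, Y. Xu. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. *Computational Optimization and Applications* 82, 2022.

## Appendix A. Preliminaries

We use three standard facts.

1. The maps $\mathcal P_{\mathcal X}$ and $[\,\cdot\,]_+$ are nonexpansive.
2. For $x\in\mathcal X$, we have $x=\mathcal P_{\mathcal X}(x+\nu)$ if and only if $\nu\in\mathcal N_{\mathcal X}(x)$.
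3. If $\nabla\Phi$ is $\ell$-Lipschitz on $\mathcal X$, then $\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\frac\ell2\|x'-x\|^2$ for $x,x'\in\mathcal X$.

## Appendix B. Descent of the Potential Function: Proof of Lemma 1

Drop the index $r$ and write $(x',\lambda')=z_{r+1}$. Put $y=\rho g_+(x)$ and $y'=\rho g_+(x')$.

**Step 1: Dual update.** Since $\beta=\tau\rho$, we have $y=[(1-\tau)y+\beta g(x)]_+$. Hence $\|\mu-y\|\le(1-\tau)e$. Moreover,

$$|\lambda'_i-\mu_i|\le\beta\,|g_i(x')-g_i(x)|\quad\text{for every }i.$$

This is nonexpansiveness if $\mu_i>0$, and the left side is zero if $\mu_i=0$. As $\beta\le\rho$,

$$\|\lambda'-y'\|\le\|\lambda'-\mu\|+\|\mu-y\|+\|y-y'\|\le(1-\tau)e+2\rho L\|x'-x\|=(1-\tau)e+\tau d.$$

By convexity of the square,

$$\|\lambda'-y'\|^2\le(1-\tau)e^2+\tau d^2\le s^2.\tag{10}$$

**Step 2: Primal update.** Let $\Phi=f+\frac\rho2\|g_+\|^2$. Its gradient $\nabla f+\rho J^\top g_+$ is Lipschitz on $\mathcal X$ with constant $\ell=L_f+\rho(\sqrt GL_J+L^2)$. Condition (4) gives $1/\alpha\ge\ell+7\rho L^2/\tau$.

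By (2), the vector $\nu=(x-x')/\alpha-\nabla_x\mathcal L(x,\mu)$ lies in $\mathcal N_{\mathcal X}(x')$. It satisfies

$$\nabla\Phi(x)+\nu=\frac{x-x'}\alpha+J(x)^\top(y-\mu),\tag{11}$$

and the last term has norm at most $Le$. Since $\langle\nu,x'-x\rangle\ge0$,

$$
\begin{aligned}
\Phi(x')-\Phi(x)&\le\langle\nabla\Phi(x)+\nu,\,x'-x\rangle+\frac\ell2\|x'-x\|^2\\
&\le-\frac{7\rho L^2}\tau\|x'-x\|^2+Le\|x'-x\|=\frac\tau\rho\Big(-\frac74d^2+\frac12de\Big).
\end{aligned}
$$

Now $V_\rho(x,\lambda)=\Phi(x)+e^2/\rho$ and $V_\rho(x',\lambda')=\Phi(x')+\|\lambda'-y'\|^2/\rho$. Using (10) and $de\le s^2/2$, we obtain

$$V_\rho(x',\lambda')-V_\rho(x,\lambda)\le\frac\tau\rho\Big(-\frac34d^2-e^2+\frac12de\Big)\le-\frac\tau{2\rho}s^2.$$

This is (8).

**Step 3: Regularity.** We have $\ell\le1/\alpha$, and $\alpha\rho\ge c$ by (3). Therefore (11) gives

$$R(x',y')\le\|\nabla\Phi(x')+\nu\|\le\frac2\alpha\|x'-x\|+Le\le Cs.$$

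By (10), $R(x',\lambda')\le R(x',y')+L\|\lambda'-y'\|\le Cs$. Since $\mathcal N_{\mathcal X}(x')$ is a cone, we may multiply Assumption 5 by $\rho$ to get

$$\sigma\|y'\|\le\operatorname{dist}\big(J(x')^\top y',-\mathcal N_{\mathcal X}(x')\big)\le M+R(x',y')\le M+Cs.$$

Thus $B_\rho(x',\lambda')=\frac12\|y'\|^2+\|\lambda'-y'\|^2\le C(1+s^2)$, which completes (9). ∎

## Appendix C. Bounding the Dual Variable: Proof of Lemma 2

**Step 1: Raising the penalty.** Expanding the square gives

$$B_\rho/\rho=\tfrac32\rho\|g_+\|^2-2\langle\lambda,g_+\rangle+\|\lambda\|^2/\rho.$$

So, at any fixed point $(x,\lambda)$ and for $t\ge1$,

$$V_{t\rho}-V_\rho=\frac{B_{t\rho}}{t\rho}-\frac{B_\rho}\rho\le\frac32(t\rho-\rho)\|g_+\|^2.\tag{12}$$

The right side is at most $3(t-1)B_\rho/\rho$. Since $1+3(t-1)\le t^3$, it follows that $B_{t\rho}\le t^4B_\rho$.

**Step 2: Contraction.** Let $b_r=B_{\rho_r}(z_r)$ and $b_r'=B_{\rho_r}(z_{r+1})$. Multiply (8) by $\rho_r$ and use $\rho_r|f(x_{r+1})-f(x_r)|\le\rho_rM\|x_{r+1}-x_r\|\le Cs_r$. This gives

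$$b_r'\le b_r+Cs_r-\frac\tau2s_r^2\le b_r+C-\frac\tau4(1+s_r^2)\le b_r+C-c\,b_r',$$

by Young's inequality and then (9). Hence $b_r'\le q(b_r+C)$ with $q=1/(1+c)<1$. By Step 1,

$$\frac{b_{r+1}}{\rho_{r+1}^4}\le\frac{b_r'}{\rho_r^4}\le q\,\frac{b_r+C}{\rho_r^4}.$$

For $j\le r$, (3) gives $\rho_r/\rho_j\le C(r/j)^{1/3}\le C(1+r-j)^{1/3}$. Unrolling the recursion therefore yields

$$b_r\le C\sum_{j=1}^rq^{r-j}\Big(\frac{\rho_r}{\rho_j}\Big)^4\le C\sum_{k\ge0}q^k(1+k)^{4/3}<\infty.$$

Both $\rho_rg_+(x_r)$ and $\lambda_r-\rho_rg_+(x_r)$ are thus bounded, and so is their sum $\lambda_r$. ∎

## Appendix D. Convergence to KKT Points: Proof of Theorem 1

**Feasibility and slackness.** Let $h_r\in\mathbb R^m$ have entries $|g_i(x_r)|$ where $[\lambda_r]_i>0$, and $[g_i(x_r)]_+$ elsewhere. If $r\ge2$ and $[\lambda_r]_i>0$, then (2) forces $g_i(x_r)>-[\lambda_{r-1}]_i/\beta_{r-1}$. Thus, componentwise,

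$$0\le h_r\le g_+(x_r)+\lambda_{r-1}/\beta_{r-1}.$$

Lemma 2 gives $\|h_r\|\le Cr^{-1/3}$, where we enlarge $C$ to cover $r=1$. Since $S(z_r)=\langle\lambda_r,h_r\rangle$, this and Lemma 2 prove (5). In particular, $T(\epsilon)$ is finite.

**Optimality gap.** For every $\nu\in\mathcal N_{\mathcal X}(x_r)$ we have $x_r=\mathcal P_{\mathcal X}(x_r+a\nu)$. By nonexpansiveness, the first block of $\mathcal G(z_r)$ has norm at most $\|\nabla_x\mathcal L(z_r)+\nu\|$, and hence at most $R(z_r)$. The second block has entries $\min\{[\lambda_r]_i/b,\,-g_i(x_r)\}$, of absolute value at most $[h_r]_i$. Together with (5), this gives

$$E(z_r)\le2R(z_r)+Cr^{-1/3}.\tag{13}$$

**Stationarity.** By (8), (12) and Lemma 2,

$$V_{\rho_{r+1}}(z_{r+1})-V_{\rho_r}(z_r)+\frac\tau{2\rho_r}s_r^2\le C\,\frac{\rho_{r+1}-\rho_r}{\rho_{r+1}^2}\le C\Big(\frac1{\rho_r}-\frac1{\rho_{r+1}}\Big).$$

Summing and using $V_\rho\ge f^\star$ gives $\sum_{r\ge1}s_r^2/\rho_r\le C$. By (9) and $\beta_{r+1}\ge\beta_r$, it follows that $\sum_{r\ge1}R(z_r)^2/\beta_r\le C$.

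Finally, $p_r\le CT^{-2/3}/\beta_r$. By (13) and the Cauchy–Schwarz inequality,

$$\sum_{r=1}^Tp_rE(z_r)\le2\Big(\sum_{r=1}^Tp_rR(z_r)^2\Big)^{1/2}+CT^{-2/3}\sum_{r=1}^Tr^{-2/3}\le CT^{-1/3}.$$

This is (6). A minimum is at most a weighted average, so (7) follows. ∎

## Appendix E. Proofs for the Counterexamples

### E.1 Proof of Proposition 1

**Assumptions.** Both functions have Lipschitz gradients on the compact set $\mathcal X$, so Assumptions 1–4 hold. If $g(x)>0$ then $w>-1$, so every normal vector at $x$ has a nonnegative last entry. As $\partial_wg=1$, Assumption 5 holds with $\sigma=1$.

**The first two coordinates.** While $v_r\le u_r^2$, we have $g(x_r)=w_r$ and $\nabla g(x_r)=(0,0,1)$. Then

$$u_{r+1}=u_r-\alpha_ru_r^{11}/10,\qquad v_{r+1}=\phi_r(v_r),\qquad\text{where }\phi_r(t)=t-\alpha_rt^6/5,$$

and both coordinates stay in $(0,1]$. Since $\phi_r$ is increasing on $[0,1]$, we get $u_{r+1}^2\ge\phi_r(u_r^2)\ge v_{r+1}$. So these formulas hold for all $r$.

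Both $u_r^{-10}$ and $v_r^{-5}$ increase by $\alpha_r+\mathcal O(\alpha_r^2)$ at step $r$. Each is therefore asymptotic to $\sum_{j\le r}\alpha_j\asymp r^{2/3}$, which gives

$$u_r\asymp r^{-1/15},\qquad v_r=u_r^2+o(r^{-2/15}).\tag{14}$$

**The last coordinate.** We claim that $w_r>0$ and $\lambda_r\le3\beta_rw_r$. This holds for $r=1$. If it holds for $r$, then $\beta_rw_r\le\mu_r\le\frac52\beta_rw_r$, so

$$w_{r+1}=\min\{1,\,w_r+\alpha_r(1-\mu_r)\}\ge\max\{\tfrac34w_r,\,\alpha_r\},$$

$$\lambda_{r+1}=(1-\tau)\lambda_r+\beta_rw_{r+1}\le\tfrac32\beta_rw_r+\beta_rw_{r+1}\le3\beta_{r+1}w_{r+1}.$$

This proves the claim and also shows $\lambda_{r+1}\ge\alpha_r\beta_r\ge c$.

From $0<w_{r+1}\le(1-\alpha_r\beta_r)w_r+\alpha_r$ we see that $w_r\to0$ through positive values. Hence $T(\epsilon)$ is finite and tends to infinity. The logarithmic lower bound follows from $w_{r+1}\ge\alpha_r$ and $p_r\asymp r^{-1/3}T^{-2/3}$.

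**The averages.** By (14) and the variance identity,

$$\bar v_T-\bar u_T^2=\frac12\sum_{r,j\le T}p_rp_j(u_r-u_j)^2+o(T^{-2/15}).$$

For a small fixed $\eta>0$, (14) gives $u_r-u_j\ge T^{-1/15}$ whenever $r\le\eta T$ and $T/2\le j\le T$. For large $T$ these pairs have total weight at least $c$, so $\bar v_T-\bar u_T^2\ge cT^{-2/15}$.

Since $\bar w_T>0$, we obtain $g(\bar x_T)\ge cT^{-4/15}$. The second block of $\mathcal G(\bar z_T)$ equals $-g(\bar x_T)$, and $\bar\lambda_T\ge c$ for large $T$. This gives the other two bounds. ∎

### E.2 Proof of Proposition 2

Take $\mathcal X=[-\delta,\delta]\times[-2,2]$ and

$$g(u,w)=1+w+\frac{u^2}\delta\Big(2-\sin\frac w\delta\Big).$$

With $t=u/\delta$,

$$\nabla g=\Big(2t\big(2-\sin\tfrac w\delta\big),\ 1-t^2\cos\tfrac w\delta\Big).$$

Thus $g\le4$, $L_J=\mathcal O(1/\delta)$, and $1\le4t^2+(1-t^2)^2\le\|\nabla g\|^2\le40$.

Where $g>0$ we have $w>-2$. Since $\partial_ug$ has the sign of $u$ and $\partial_wg\ge0$, every normal vector $\nu$ at such a point satisfies $\langle\nabla g,\nu\rangle\ge0$. Hence $\|g\nabla g+\nu\|\ge g$, which is Assumption 5 with $\sigma=1$.

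At $(\pm\delta,0)$ we have $g=1+2\delta$ and $\nabla g=(\pm4,0)$. There $\mu_r\ge\beta_r$, so the step before projection has length $4\alpha_r\mu_r\ge2\delta$. Started at $(\delta,0)$, GDPA therefore alternates between these two points forever. ∎
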